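\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2.8cm,bottom=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{method}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\Nlim}{\mathcal N^{\mathrm{lim}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A short convergence proof for a constraint dissolving method]{A short convergence proof for the constraint dissolving inexact penalty method}
\author{Claude}
\date{Autonomous unpublished manuscript}
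\maketitle

{\small
\noindent\textbf{Abstract.}
Constraint dissolving methods treat a constraint by composing the objective $f$ with a mapping $\cA$ that fixes the feasible set, and adding a quadratic penalty. Jia, Lerch, Streif, and Schaller extended this approach to nonconvex geometric constraints. They showed that, under asymptotic Mordukhovich regularity, feasible accumulation points of their method are Mordukhovich stationary. Their proof relies on the tangent cone of the feasible set and on a pre-image rule for its limiting normal cone. We give a short, self-contained proof that uses neither. It splits $f$ into $f\circ\cA$ and $f-f\circ\cA$. The iterates show that the first part is stationary. The second part vanishes on the feasible set, and one explicit penalty function shows that it is stationary too. Adding the two conditions gives the theorem.
\par\medskip
\noindent\textbf{Keywords.} Constraint dissolving methods $\cdot$ Geometric constraints $\cdot$ Quadratic penalty $\cdot$ Mordukhovich stationarity
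\par\medskip
\noindent\textbf{AMS subject classifications.} 49J52, 90C26, 90C30
\par}

\section{Introduction}\label{sec:intro}

\noindent Requirements such as sparsity, complementarity, or a bound on the rank confine a variable to a closed set that is neither smooth nor convex. They are called \emph{geometric constraints}. A common model that combines them with conventional constraints is
\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
\min\ & f(x)\\
\text{s.t.}\ & G(x)\in C,\ x\in D,
\end{aligned}
\end{equation}
with smooth functions $f$ and $G$, a closed convex set $C$, and an arbitrary closed set $D$.

Several methods for \eqref{eq:P} penalize the constraint $G(x)\in C$ and keep $x\in D$ in their subproblems. Examples are the augmented Lagrangian method of \cite{JKMW} and the penalty decomposition method of \cite{KL}. Their feasible accumulation points are Mordukhovich stationary (M-stationary) under AM-regularity, a weak constraint qualification due to Mehlitz \cite{Meh}.

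Constraint dissolving methods also replace $f$ by $f\circ\cA$, where the mapping $\cA$ fixes all feasible points. They were developed for manifold constraints in \cite{XL,XLT}, and for equality constraints over a convex set in \cite{XTWT}. Jia, Lerch, Streif, and Schaller \cite{JLSS} carried the approach over to \eqref{eq:P}. Their main result \cite[Theorem~3.3]{JLSS} states that feasible accumulation points are still M-stationary under AM-regularity. The difficulty is that the iterates carry information about $f\circ\cA$, whereas the conclusion concerns $f$. To bridge this gap, \cite{JLSS} shows that the Jacobian of $\cA$ fixes the tangent cone of the feasible set, passes to normal vectors by polarity, and then invokes the pre-image rule \cite[Theorem~3.16]{Meh}.

Two later works are closely related. Liu, Shen, and Jia \cite[Theorem~3.4]{LSJ} obtain a version of the theorem for a slack variable formulation. They use the same three tools, see \cite[Proposition~2.5, Lemma~2.8, and Proposition~2.9]{LSJ}. Wang, Xiao, and Liu \cite{WXL} treat bounded-rank sets under a stronger constraint qualification.

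This note gives a simpler proof of \cite[Theorem~3.3]{JLSS}. Its contributions are the following.
\begin{enumerate}
\item We remove the variational geometry of the feasible set from the argument. No tangent or normal cone of this set is used, and no calculus rule for normal cones. In their place we minimize one explicit penalty function built from $f-f\circ\cA$.
\item We prove the theorem in full from the Weierstrass theorem, Fermat's rule, and the gradient formula for a squared distance. Neither $\beta_k\to\infty$ for the penalty parameters nor AM-regularity at other feasible points is needed. The equivalence between the original and the penalized problem, which \cite{JLSS,LSJ} develop before their convergence theorems, becomes a corollary.
\end{enumerate}

The individual ideas have precedents. Producing multipliers from minimizers of penalty functions goes back to Beltrami \cite{Bel} and McShane \cite{McS}, and it is the standard way to derive asymptotic optimality conditions, see \cite{AHM} and \cite[Theorem~3.2]{Meh}. Gradients of functions that vanish on the feasible set are studied, through tangent cones, in \cite[Lemma~3.1]{XTWT}. The limit passage in Lemma~\ref{lem:limit} is the usual way of applying AM-regularity. Both this passage and the identity $\xi_1=\eta_2$ in our last step also occur in the proof in \cite{JLSS}. What we add is the splitting of $f$ and the choice of the auxiliary function, which together make the remaining machinery unnecessary.

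Section~\ref{sec:pre} collects the definitions. Section~\ref{sec:alg} states the algorithm, proves the theorem, and compares the proof with the earlier ones. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We use the notation of \cite{JLSS}. In particular, $\nabla$ denotes the gradient of a scalar function and the Jacobian of a mapping. The following assumption is in force throughout.

\begin{assumption}\label{ass:data}
The functions $f:\R^n\to\R$ and $G:\R^n\to\R^m$ are of class $C^1$. The sets $C\subset\R^m$ and $D\subset\R^n$ are nonempty and closed, and $C$ is convex.
\end{assumption}

For a closed set $S$ and $y\in S$, the \emph{regular normal cone} is
\[
\cN_S(y):=\{w \mid \langle w,x-y\rangle\le o(\|x-y\|)\ \text{for } x\in S\}.
\]
The \emph{limiting normal cone} $\Nlim_S(y)$ consists of all limits of vectors $w^k\in\cN_S(y^k)$ with $y^k\in S$ and $y^k\to y$. Both cones are empty for $y\notin S$. For convex $S$, both equal the normal cone of convex analysis, see \cite[Chapter~6]{RW}.

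If a differentiable function $\phi$ attains its minimum over $S$ at $y$, then $0\le\phi(x)-\phi(y)=\langle\nabla\phi(y),x-y\rangle+o(\|x-y\|)$ for $x\in S$. This is Fermat's rule
\begin{equation}\label{eq:fermat}
-\nabla\phi(y)\in\cN_S(y)\subset\Nlim_S(y).
\end{equation}
Let $P_C$ and $\dist_C$ denote the projection onto $C$ and the distance to $C$. Taking $S=C$ and $\phi=\frac12\|\cdot-u\|^2$ in \eqref{eq:fermat} gives
\begin{equation}\label{eq:proj}
u-P_C(u)\in\cN_C(P_C(u))\qquad\forall u\in\R^m.
\end{equation}
Finally, $\frac12\dist_C^2$ is of class $C^1$ with gradient $u\mapsto u-P_C(u)$, see \cite[Corollary~12.31]{BC}. By the chain rule, the function $v(x):=\frac12\dist_C^2(G(x))$ satisfies
\begin{equation}\label{eq:grad}
\nabla v(x)=\nabla G(x)^T\big(G(x)-P_C(G(x))\big).
\end{equation}

\subsection{Stationarity and constraint qualification}

The feasible set of \eqref{eq:P} is $\cF:=\{x\in D\mid v(x)=0\}$. For $x\in\R^n$ and $z\in\R^m$, put
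\[
\cM(x,z):=\nabla G(x)^T\cN_C(G(x)-z)+\Nlim_D(x).
\]

\begin{definition}\label{def:stat}
A point $\bar x\in\cF$ is
\begin{enumerate}[label=(\alph*)]
\item \emph{M-stationary} for \eqref{eq:P} if $-\nabla f(\bar x)\in\cM(\bar x,0)$;
\item \emph{AM-regular} if $w\in\cM(\bar x,0)$ whenever $y^k\to\bar x$, $z^k\to0$, and $w^k\to w$ with $w^k\in\cM(y^k,z^k)$ for all $k$.
\end{enumerate}
\end{definition}

\subsection{Constraint dissolving mappings}

The next notion is \cite[Definition~2.4]{JLSS}.

\begin{definition}\label{def:A}
A mapping $\cA:\R^n\to\R^n$ is a \emph{constraint dissolving mapping} for \eqref{eq:P} if there is a continuous $\mathcal R_{\cA}:D\to\R^{n\times n}$ such that, for every $x\in\cF$,
\begin{enumerate}[label=(\alph*)]
\item $\cA$ is of class $C^1$ on $\R^n$,
\item $\cA(x)=x$,
\item $\nabla\cA(x)^T\nabla G(x)^T\cN_C(G(x))=\{0\}$,
\item $\mathcal R_{\cA}(x)=0$,
\item $(\nabla\cA(y)-I_n-\mathcal R_{\cA}(y))^T\Nlim_D(y)=\{0\}$ for all $y\in D$ in a neighborhood of $x$.
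\end{enumerate}
\end{definition}

Given such a mapping and a point $\bar x\in\cF$, we abbreviate
\[
g:=\nabla f(\bar x),\qquad B:=\nabla\cA(\bar x)^T,\qquad K:=\nabla G(\bar x)^T\cN_C(G(\bar x)),\qquad N:=\Nlim_D(\bar x).
\]
Then $\cM(\bar x,0)=K+N$, and (a) and (b) give $\nabla(f\circ\cA)(\bar x)=Bg$. Conditions (c)--(e) will be used only at $x=y=\bar x$, where they yield
\begin{equation}\label{eq:B}
B\xi=0\quad\forall\xi\in K,\qquad\qquad B\eta=\eta\quad\forall\eta\in N.
\end{equation}

\section{Algorithm and convergence}\label{sec:alg}

Fix a constraint dissolving mapping $\cA$. The method of \cite{JLSS} approximately solves the problems
\begin{equation}\label{eq:Q}\tag{Q}
\min\ h_\beta(x):=f(\cA(x))+\beta v(x)\quad\text{s.t.}\quad x\in D
\end{equation}
for a sequence of penalty parameters $\beta>0$. We omit the termination test, since the theorem concerns infinite sequences.

\begin{method}[Constraint dissolving inexact penalty method \cite{JLSS}]\label{alg}
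Start from $x^0\in D$ and $\beta_0>0$. For $k=0,1,\dots$, find a point $x^{k+1}\in D$ and a residual $\varepsilon^{k+1}\in\R^n$ with
\begin{equation}\label{eq:iter}
\varepsilon^{k+1}\in\nabla h_{\beta_k}(x^{k+1})+\Nlim_D(x^{k+1}),
\end{equation}
and then pick $\beta_{k+1}\ge\beta_k$.
\end{method}

We first record what AM-regularity says about a quadratic penalty scheme with an arbitrary objective. This will be applied twice.

\begin{lemma}\label{lem:limit}
Let $\bar x\in\cF$ be AM-regular and let $\psi:\R^n\to\R$ be of class $C^1$. Suppose that $y^k\to\bar x$, $e^k\to0$, $\rho_k>0$, and
\[
e^k\in\nabla\psi(y^k)+\rho_k\nabla v(y^k)+\Nlim_D(y^k)\qquad\forall k.
\]
Then $-\nabla\psi(\bar x)\in K+N$.
\end{lemma}

\begin{proof}
Put $z^k:=G(y^k)-P_C(G(y^k))$. Since $G(\bar x)\in C$, we have $\|z^k\|\le\|G(y^k)-G(\bar x)\|\to0$. By \eqref{eq:proj}, $\rho_kz^k\in\cN_C(G(y^k)-z^k)$, so \eqref{eq:grad} gives $e^k-\nabla\psi(y^k)\in\cM(y^k,z^k)$. These vectors converge to $-\nabla\psi(\bar x)$, and AM-regularity yields the claim.
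\end{proof}

We can now prove the convergence theorem. The statement in \cite[Theorem~3.3]{JLSS} is the special case in which, in addition, $\beta_k\to\infty$ and all feasible points are AM-regular.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:data} hold, let $\cA$ be a constraint dissolving mapping, and let $\{x^k\}$ be produced by Algorithm~\ref{alg} with $\varepsilon^k\to0$. Then every feasible, AM-regular accumulation point $\bar x$ of $\{x^k\}$ is M-stationary for \eqref{eq:P}.
\end{theorem}

\begin{proof}
\emph{Step 1: the part $f\circ\cA$.} Apply Lemma~\ref{lem:limit} with $\psi=f\circ\cA$ to \eqref{eq:iter}, along a subsequence converging to $\bar x$. This gives
\begin{equation}\label{eq:one}
-Bg=\xi_1+\eta_1\qquad\text{for some }\xi_1\in K,\ \eta_1\in N.
\end{equation}

\emph{Step 2: the part $f-f\circ\cA$.} Now take
\[
\psi(y):=\exp\big(f(y)-f(\cA(y))\big)+\|y-\bar x\|^2.
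\]
Since $\cA$ fixes all feasible points, $\psi(y)=1+\|y-\bar x\|^2$ for $y\in\cF$, and $\nabla\psi(\bar x)=g-Bg$. Moreover, $\psi(y)\ge\|y-\bar x\|^2$ for all $y$. Hence, for each $k\ge1$, the function $\psi+kv$ attains its minimum over the closed set $D$ at some $y^k$. Comparison with $\bar x$ gives
\[
\psi(y^k)+kv(y^k)\le1.
\]
Thus $\{y^k\}$ is bounded, and a subsequence converges to some $\bar y\in D$ with $v(\bar y)=0$ and $\psi(\bar y)\le1$. Then $\bar y\in\cF$ and $1+\|\bar y-\bar x\|^2\le1$, so $\bar y=\bar x$. By \eqref{eq:fermat}, Lemma~\ref{lem:limit} applies to this subsequence with $e^k=0$ and $\rho_k=k$. This gives
\begin{equation}\label{eq:two}
Bg-g=\xi_2+\eta_2\qquad\text{for some }\xi_2\in K,\ \eta_2\in N.
\end{equation}

\emph{Step 3: the sum.} Adding \eqref{eq:one} and \eqref{eq:two}, we obtain
\begin{equation}\label{eq:sum}
-g=\xi_1+\xi_2+\eta_1+\eta_2.
\end{equation}
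By \eqref{eq:B}, multiplication with $B$ turns this into $-Bg=\eta_1+\eta_2$. Comparison with \eqref{eq:one} shows $\xi_1=\eta_2$. Since $B$ annihilates $\xi_1$ and fixes $\eta_2$, both vectors are zero. So \eqref{eq:sum} reads $-g=\xi_2+\eta_1\in K+N$, and $\bar x$ is M-stationary.
\end{proof}

Let us compare this with the earlier proofs. In \cite{JLSS}, and likewise in \cite{LSJ}, relation \eqref{eq:two} comes from the chain
\[
Bg-g\ \in\ \mathcal T_{\cF}(\bar x)^\circ\ =\ \cN_{\cF}(\bar x)\ \subset\ \Nlim_{\cF}(\bar x)\ \subset\ K+N,
\]
where $\mathcal T_{\cF}(\bar x)^\circ$ is the polar of the tangent cone. The membership rests on \cite[Proposition~2.5]{JLSS} and the equality on \cite[Theorem~6.28]{RW}. The last inclusion is the pre-image rule \cite[Theorem~3.16]{Meh}, and most of the work lies there. By \eqref{eq:fermat}, that rule contains the multiplier rule for every smooth objective with a local minimum on $\cF$ at $\bar x$. To derive it by penalization, one approximates a limiting normal by regular normals, represents each of them by a smooth function, runs a localized penalty argument for each function, and extracts a diagonal sequence.

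Step~2 replaces the whole chain, including the proof of the pre-image rule. The only vector that matters, $g-Bg$, is already the gradient of a known function that vanishes on $\cF$, so a single penalty sequence is enough. The exponential makes this function positive without changing its gradient at $\bar x$, so no localization to a ball is needed either. Step~3 deals with the fact that $N$ need not be closed under addition.

Since Theorem~\ref{thm:main} allows constant penalty parameters, it also gives the relations between \eqref{eq:P} and \eqref{eq:Q} found in \cite[Theorem~2.11 and Corollary~2.13]{JLSS}.

\begin{corollary}
Let $\bar x\in\cF$ be AM-regular and let $\beta>0$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\bar x$ is M-stationary for \eqref{eq:P};
\item $0\in\nabla h_\beta(\bar x)+\Nlim_D(\bar x)$;
\item there are $x^k\to\bar x$ and $\varepsilon^k\to0$ with $\varepsilon^k\in\nabla h_\beta(x^k)+\Nlim_D(x^k)$ for all $k$.
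\end{enumerate}
\end{corollary}

\begin{proof}
If $-g\in K+N$, then $-Bg\in N$ by \eqref{eq:B}. As $\nabla h_\beta(\bar x)=Bg$, (i) implies (ii). Constant sequences show that (ii) implies (iii). Theorem~\ref{thm:main} with $\beta_k=\beta$ shows that (iii) implies (i).
\end{proof}

\section{Conclusions}\label{sec:con}

The convergence theorem of \cite{JLSS} follows from two applications of one limit passage. The first is to the iterates of the method, and the second is to the minimizers of an explicit penalty function built from $f-f\circ\cA$. Besides the smoothness of $\cA$ and the fact that it fixes the feasible set, the proof uses only the two identities \eqref{eq:B} at the accumulation point. In particular, the mapping $\mathcal R_{\cA}$ and the neighborhood condition in Definition~\ref{def:A} can be replaced by \eqref{eq:B} for the purposes of this theorem.

\end{document}
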